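# A Lower Bound for Black-Box Multi-Grid Methods in Diffusion Games of Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-grid methods are expected to solve an elliptic dynamic programming equation on $N$ grid points with about $N$ local backups. We show that this is impossible for two-player games. In every dimension $d\ge4$ there are monotone difference schemes with a fixed, large ellipticity ratio on which any deterministic algorithm needs $\Omega(Nh^{-1/5})$ backups to find one value to accuracy $h^2$, where $h$ is the mesh size. Randomized algorithms also lose a power of $h$. The algorithm sees the scheme only through backups, and all other computation is free. No smoothness in the state and no bound on the number of actions is assumed. With one controller, $O(N\log N)$ backups suffice in the same model.

## 1 Introduction

Pareigis ([1], 1996) applied multi-grid methods to the Bellman equation of an observed diffusion and reported fast convergence on a queuing problem. His work, like that of Hoppe [2], reflects a general expectation: for an elliptic equation, smoothing and coarse-grid correction should remove the dependence of the convergence rate on the mesh. Akian and Detournay [3] and Han and Wan [4] carried such methods over to games, with good numerical results.

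There is theory in support of this expectation. Linear equations for Markov chains can be solved in almost linear time [5]. Under the Cordes condition, which limits the anisotropy, Bellman and Isaacs equations are strongly monotone [6]. Convex problems with local terms need only a near-linear number of local evaluations [7]. The lower bounds of Chow and Tsitsiklis [8] count the samples needed to resolve continuous data and do not concern a fixed grid. For general contractions, polynomially many evaluations suffice [9]. We know of no earlier superlinear lower bound for solving a uniformly elliptic scheme.

We prove such a bound for $d\ge4$. It covers every smoother, transfer operator and coarse-grid equation that is built from local evaluations of the scheme.

The proof uses Boolean functions whose value has a short, unique certificate but takes many queries to find. We build a scheme whose solution displays the certificate. Each finest cell reads one input bit, and the second differences of the solution tell it which bit to read. Abbott, Mhalla and Pocreau [10] used a similar idea for processes without causal order. Constructing an elliptic operator from functions whose differences are saddle-shaped follows Nadirashvili and Vlăduţ [11]. The main work here is to make this possible under a maximum principle, with fixed ellipticity, and with only a constant loss of volume per level.

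Section 2 introduces the equations, and section 3 states the main theorem. Section 4 provides the Boolean function. Section 5 constructs one level of the scheme. Section 6 assembles the levels and completes the proof.

## 2 Controlled Diffusion Processes and Games

Let $d\ge4$ and $E=\{e_1,\dots,e_d,\ e_1\pm e_2,\ e_3\pm e_4\}$. Consider a diffusion in $[0,1]^d$ with generator $\sum_{e\in E}p_e\partial_{ee}$. Two players choose actions $a,b$, which determine the rates $p_e\in[1/\Lambda,\Lambda]$ and a cost $c$ that accrues until the cube is left. The associated Isaacs equation is

$$\max_a\min_b\Big\{\sum_{e\in E}p_e(x,a,b)\,\partial_{ee}V(x)+c(x,a,b)\Big\}=0. \tag{1}$$

Take the grid of mesh size $h=1/n$, with $N=(n-1)^d$ interior points. Let $D_hu(x)\in\mathbb R^E$ have the components $h^{-2}(u(x+he)-2u(x)+u(x-he))$.

**Definition 1** *A $\Lambda$-elliptic scheme assigns to each interior grid point a function $F_x:\mathbb R^E\to\mathbb R$ with $|F_x(0)|\le1$ and*

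$$\Lambda^{-1}\sum_e\zeta'_e\ \le\ F_x(\zeta+\zeta')-F_x(\zeta)\ \le\ \Lambda\sum_e\zeta'_e\qquad\text{for all }\zeta\text{ and all }\zeta'\ge0. \tag{2}$$

*Its value function $V$ vanishes on the boundary and solves $F_x(D_hV(x))=0$.*

The value function exists and is unique. By the discrete maximum principle, it lies above every subsolution ($F_x\ge0$, boundary values $\le0$) and below every supersolution. Comparison with $\pm q$, where $q=\frac\Lambda2x_1(1-x_1)$, gives $|V|\le\Lambda$.

Every such scheme is a discrete game of the form (1), because

$$F_x(\zeta)=\max_{a\in\mathbb R^E}\ \min_{p\in[1/\Lambda,\Lambda]^E}\{F_x(a)+p\cdot(\zeta-a)\}.$$

A single controller corresponds to convex or concave $F_x$.

## 3 A Model for Multi-Grid Algorithms

**Definition 2** *A backup is a query $(x,\zeta)$ that returns the germ of $F_x$ at $\zeta$, and so its value and directional derivatives. A black-box algorithm knows $d,\Lambda,n$ and learns about the scheme only through adaptively chosen backups.*

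This model includes nonlinear Gauss–Seidel iteration, Newton's method, the full approximation scheme, and algebraic multi-grid for the linearized equations. Value iteration reaches accuracy $h^2$ with $O(Nn^2\log n)$ backups.

**Theorem 3** *There is an absolute constant $\alpha>0$ such that for every $d\ge4$ there are $\Lambda,c>0$ with the following property. Let $n$ be sufficiently large, and let $x_0$ be a grid point nearest to $(\frac14,\dots,\frac14)$. Suppose a black-box algorithm computes $V(x_0)$ within $h^2$ for every $\Lambda$-elliptic scheme.*

1. *If it is deterministic, it needs at least $cNn^{1/5}$ backups in the worst case.*
2. *If it is randomized with success probability $2/3$, it needs at least $cNn^{\alpha}$ backups in the worst case.*

**Corollary 4** *For these $d$, $\Lambda$ and $n$, suppose a deterministic black-box cycle uses $W$ backups and reduces the maximum-norm error by a factor $\rho<1$ on every $\Lambda$-elliptic scheme. Then $W/(1-\rho)=\Omega(Nn^{1/5}/\log n)$.*

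Indeed, $O(\log n/(1-\rho))$ cycles started from zero reach accuracy $h^2$. For comparison we record a consequence of [7].

**Proposition 5** *For fixed $d$ and $\Lambda$, if all $F_x$ are convex or all are concave, then $O(N\log N)$ backups suffice to find $V$ everywhere within $h^2$.*

*Proof.* By symmetry assume convexity. Minimize

$$\sum_x\big[u(x)+2\Lambda N\,F_x(D_hu(x))_+\big]$$

over $u$ with zero boundary values. If $\delta$ is the largest of the positive parts, then $u+\delta q$ is a supersolution. Hence $\sum|u-V|\le\sum(u-V)+2\Lambda N\delta$, which is at most the excess of the objective over its value at $V$.

The main theorem of [7] concerns a sum of convex $\ell$-Lipschitz terms whose numbers of variables add up to $k$, with a starting point within distance $R$ of a minimizer. It gives accuracy $\epsilon\ell R$ with $O(k\log(k/\epsilon))$ first-order queries to single terms. Here $k=O(N)$, and $\ell$ and $R$ are polynomial in $N$. ∎

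## 4 A Boolean Function for the Grid Hierarchy

A function $g:\{\pm1\}^m\to\{\pm1\}$ has *width at most $r$* if its domain can be partitioned into subcubes on which $g$ is constant, each fixing at most $r$ variables. Two different subcubes of the partition fix some variable to opposite values.

Write $\mathrm D(g)$ for deterministic query complexity, $\mathrm{Adv}(g)$ for the general adversary bound, and $g^k$ for $k$-fold composition on disjoint variables. We use the following known facts.

* Both $\mathrm D$ and $\mathrm{Adv}$ are supermultiplicative under composition, and both equal $k$ for a product of $k$ bits [14, 15]. $\mathrm{Adv}$ equals bounded-error quantum query complexity up to absolute constants [15, 16], so it also bounds randomized query complexity from below.
* For each $k$ there is a function with $m=\Theta(k^3\log k)$, width at most $r=\Theta(k^2\log k)$ and $\mathrm D(g)\ge k^3$. It is the conjunction of $k$ pointer functions of Göös, Pitassi and Watson [12].
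* Quantum query complexity can exceed the width by an arbitrarily large factor [13]. Fix $g_0$ with $m_0$ variables, width $r_0$ and $\mathrm{Adv}(g_0)\ge2r_0$. Then $g_0^k$ has width at most $r=r_0^k$ and $\mathrm{Adv}(g_0^k)\ge2^kr$.

**Constants.** Fix a smooth $\chi(x_3,\dots,x_d)$ that equals $1$ on $[0.05,0.95]^{d-2}$ and vanishes outside $[0.02,0.98]^{d-2}$. Choose $\varepsilon_0\in(0,1]$ with $\varepsilon_0|\partial_{ee}\chi|\le\frac12$ for $e\in E$, and put $\rho_0=16^{-3d}$. Let $M$ and $C_0$ be large constants depending only on $d$. Given $g$, set

$$K=\lceil m/r\rceil,\quad A=Km,\quad S=8MA/\varepsilon_0,\quad H=S/\rho_0,\quad \lambda=C_0Hm^{1/d}. \tag{3}$$

**Clusters.** Place closed intervals of length $1/\lambda$ throughout $(0.4,0.6)$, separated by gaps of length $1/\lambda$. Group the product cubes into cubical blocks of between $4m$ and $O(m)$ cubes, and keep $4m$ cubes of each block. The kept cubes are *boxes*, and those of one block form a *cluster*. There are $\Omega(\lambda^d/m)$ clusters, each of diameter $O(m^{1/d}/\lambda)$, with constants depending only on $d$.

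Give each cluster $A$ Boolean variables, numbered $0,\dots,A-1$, in $K$ consecutive groups of $m$. Let $f$ be the product of $g$ over all groups of all clusters. Then $\mathrm D(f)=\Omega(\lambda^d\,\mathrm D(g)/r)$, and likewise for $\mathrm{Adv}$.

For the function from [12] we have $\mathrm D(g)/r=\Omega(k/\log k)$ and $\lambda=O(k^{4.75}\log^2k)$. For $g=g_0^k$ we have $\lambda=O(m_0^{3k})$. Fixing $k$ large enough therefore gives, respectively,

$$\mathrm D(f)\ge\lambda^{d+1/5}\qquad\text{or}\qquad\mathrm{Adv}(f)\ge\lambda^{d+\alpha},\quad\alpha=\frac1{4\log_2m_0}. \tag{4}$$

The rest of the construction is the same in both cases.

**Storing a certificate.** Arrange the boxes of a cluster in an ordered list of $2m$ pairs. Give the two boxes of each pair the signs $\iota_j=1$ and $\iota_j=-1$.

A *cluster state* consists of subcubes $\sigma_1,\dots,\sigma_K$ from the partition for $g$, together with an output $o_j\in\{\pm1\}$, a digit $\beta_j$ and a height $\eta_j$ for each box. These obey the following rule. At stage $s=1,\dots,K$, variable $i\in\{1,\dots,m\}$ is offered the $i$-th pair that was unoccupied before this stage. Such a pair exists because $(K-1)r<m$. If $\sigma_s$ fixes the variable to $\nu$, the pair becomes occupied and its boxes receive

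$$o_j=\iota_j\nu,\qquad\beta_j=(s-1)m+i-1,\qquad\eta_j=(2-s/K)\,o_j.$$

Boxes that remain unoccupied have $\beta_j=\eta_j=0$ and arbitrary outputs.

**Lemma 6** *If two cluster states have different lists of subcubes, there is a box $j^*$ with $o_{j^*}=1$, $o'_{j^*}=-1$ and $2\le\eta_{j^*}-\eta'_{j^*}\le4$ such that every box $j$ of the cluster satisfies*

$$H|\eta_j-\eta_j'|+M|\beta_j-\beta_j'|\le H(\eta_{j^*}-\eta'_{j^*}). \tag{5}$$

*Proof.* Let $s$ be the first stage at which the subcubes differ. Both states offer the same pairs at this stage, and some variable is fixed to opposite values. One box $j^*$ of its pair has the required outputs, and $\eta_{j^*}-\eta'_{j^*}=2(2-s/K)$.

Boxes occupied before stage $s$ contribute zero to the left side of (5). The inequality is also clear for a box occupied at the same stage by the same variable in both states. It holds for a box occupied in at most one state because $MA\le H$.

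Any other box is occupied at stages $s_1,s_2\ge s$ that are not both equal to $s$. Put $l=s_1+s_2-2s$, so that $l\ge\max(1,|s_1-s_2|)$. Then $|\eta_j-\eta_j'|\le2(2-s/K)-l/K$ and $|\beta_j-\beta'_j|\le2ml$. Now (5) follows from $H\ge2MmK$. ∎

## 5 Construction of One Level

Fix a sign $\iota$ for the unit cube. A *state* $a$ consists of a state for each cluster and a sign $\pm$, which will distinguish supersolutions from subsolutions. Its output $o(a)$ is $\iota$ times the product of the values of $g$ on all its subcubes.

We construct a function $w_a$ on the cube. It reads the outputs of the boxes, sends each box its digit, and presents $o(a)$ at the boundary. It is first prescribed on a finite network whose shape does not depend on $a$ or $\iota$.

In box $j$ use rescaled coordinates $\xi\in[0,1]^d$, and put

$$T_j(x)=(\xi_3,\xi_4,\xi_1,\xi_2,\xi_5,\dots,\xi_d),\qquad\theta=\xi_1(\xi_2-\tfrac14).$$

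Let $k_j=o_j\pm\pi_j$, with the sign of the state. The numbers $\pi_j\in[0,\frac12]$ will be specified once the shape of the network is fixed.

A coordinate is *fresh* if it has not been used before and is not a multiple of $0.01$. It is *free* if it also lies in $(0.15,0.85)$, outside $[0.2,0.3]$ and outside the intervals defining the boxes.

**Levers and gates.** The *frame* is $[0.1,0.9]^d$. A *lever* is an axis-parallel segment from a point of the network, its anchor, to the boundary of the frame. Along it the value falls affinely from the anchor's value to zero. Levers will be read only in $[0.15,0.85]^d$. Reading at distance $\ell$ from the anchor therefore multiplies the value by a factor between $\max(1/16,1-20\ell)$ and $1$.

A *gate* is a point where two levers cross. If they would deliver $v'$ and $v''$, the gate receives the maximum or the minimum of $v'+c'$ and $v''+c''$, with constants independent of the state. Both levers are then interpolated affinely on either side of the gate.

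A *bus* is a lever in direction $2$. Its other $d-1$ coordinates are its position.

---

1. **Boxes.** Box $j$ carries $H\eta_j+M\beta_j\theta$. There is one exceptional point, its *probe* $P_j$, with $\xi_1=0$, $\xi_2=\frac14$ and fresh $\xi_3,\dots,\xi_d\in(0.24,0.26)$. The probe carries $H\eta_j+k_j/200$.
2. **Posts.** The *post* $\{\xi_1=-0.01,\ \xi_2=\frac14,\ \xi_3,\dots,\xi_d\in[0,1]\}$ carries $H\eta_j$. Join it to $P_j$ by a segment in direction $1$, with affine values.
3. **Beam.** The *beam* $\{0\le x_3\le0.3,\ x_i\in[0.2,0.3]\text{ for }i\ne3\}$ carries $S\,o(a)\,x_3$. Its *head* is the face $x_3=0.3$.
4. **Forks.** At each corner of a box, a post or the head, prolong the edge of direction $4$ slightly, to a free coordinate. Through the new endpoint draw a short segment of direction $3$ with fresh endpoints, called *terminals*. The whole fork carries the corner's value.
5. **Inputs.** On the half of each probe segment next to $P_j$, choose a point with free $x_1$. Its value is
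$$v_j(a)=H\eta_j+\gamma_jk_j,\qquad \tfrac1{400}\le\gamma_j\le\tfrac1{200}.$$
From there, successive levers in directions $3,\dots,d$ lead to a nearby free position, where a bus starts in direction $+e_2$. Also draw one bus across the whole frame, at a free position, with value $v_0=0$.
6. **Operations.** Each operation uses its own hyperplane with free $x_2$, later operations having larger $x_2$. Starting where a bus crosses it, move to a new free position by one lever for each coordinate, in the order $1,3,\dots,d$. Do the same from a second bus in the order $3,\dots,d,1$. The two last levers form a gate, where a new bus starts in direction $+e_2$.
7. **Delivery.** For each terminal, evaluate (6) below by such operations. In one more hyperplane, copy the result by the first of the two paths to a position with free $x_1$ and with the terminal's $x_3,\dots,x_d$. Run a bus in direction $-e_2$. Where it reaches the terminal's $x_2$, start a lever in direction $1$ through the terminal.

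---

Let $u(a)$ be the value that step 4 prescribes at a terminal. Let $J$ be the set of boxes of its cluster, or of all boxes if it belongs to the beam. The formula to be evaluated is

$$\max_a\ \min_{j\in J\cup\{0\}}\ \big[u(a)+\rho_{a,j}\,(v_j-v_j(a))\big]. \tag{6}$$

Here $\rho_{a,j}$ is the product of the lever factors along the route of the term $(a,j)$. The constants at the gates are chosen to produce (6) at the terminal.

**There are no unintended intersections.** Two axis-parallel lines are disjoint if they differ in a coordinate that is constant on both. In particular, nonconsecutive levers of one path are disjoint.

The hyperplane of an operation meets the rest of the network only in buses. Each lever in it has a constant coordinate that no uninvolved bus shares. In the first path, the first lever has constant coordinates that the second path never uses. Its other levers have the new $x_1$, whereas all but the last lever of the second path keep their old $x_1$. That last lever has the new $x_d$, so it meets only the last lever of the first path.

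Buses and input levers have their own free $x_1$, so they can meet unrelated parts only along segments of direction $1$. Outside the operations, these are probe segments and the levers through terminals. Each of them differs from an unrelated bus or input lever in a fresh $x_3$ or $x_4$. Finally, a lever through a terminal misses the boxes, the posts and the beam by its free $x_4$, and it misses other forks by its $x_3$ and $x_4$.

**Losses.** Put the positions of all gates of one formula very close together, and likewise their hyperplanes. Each route from an input then has at most $3d-1$ steps that are not arbitrarily short, so $\rho_{a,j}\ge\rho_0$. For the beam, use hyperplanes near $x_2=0.7$. For a cluster, put all positions and hyperplanes next to the cluster, so that the steps have length $O(m^{1/d}/\lambda)$. By (3), a large $C_0$ gives

$$\rho_{a,j}\ge1-\frac1{2000H}\qquad(j\in J)\quad\text{for the terminals of a cluster.} \tag{7}$$

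**Lemma 7** *In every state, each terminal receives its prescribed value. All values on the network are bounded by $9H/\rho_0$.*

*Proof.* Evaluate (6) at $v=v(a')$. The minimum for $a=a'$ equals $u(a')$. We show that no other minimum is larger.

If $a$ and $a'$ have the same subcubes in the clusters concerned, then $u(a)=u(a')$ and the term $j=0$ suffices. Otherwise Lemma 6 gives $j^*\in J$ with

$$v_{j^*}(a)-v_{j^*}(a')\ge H(\eta_{j^*}-\eta'_{j^*})+1/400.$$

For a cluster, (5) and (7) imply $\rho_{a,j^*}(v_{j^*}(a)-v_{j^*}(a'))\ge|u(a)-u(a')|$. For the beam this holds because $|u(a)-u(a')|\le S=\rho_0H$. So the term $j^*$ is at most $u(a')$.

Both $|u|$ and $|v_j|$ are at most $3H$. A gate value is therefore a number of modulus at most $9H$, divided by the product of the remaining lever factors. ∎

**The lattice.** Take the rectilinear lattice formed by:

* all coordinates used in the network;
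* the multiples of $0.01$ outside $(0.4,0.6)$;
* in each box, the planes $\xi_1=0.01$ and $\xi_i=0.24,\ 0.26$ for $i\ne1$;
* in directions $1$ and $2$, a *guard plane* just outside each box face, closer to it than any other plane.

At lattice points of the network, $w_a$ has the values above. At all other lattice points outside the open frame it is zero. Fill the remaining points by affine interpolation in direction $3$, and extend $w_a$ multilinearly. The *jump* in direction $i$ is the right derivative minus the left derivative.

We need two functions that do not depend on the state. The first is a piecewise bilinear function $\phi(x_1,x_2)$ on the same lattice. It equals $A\theta$ on the projection of every box. Along each line $\xi_2=0$ or $\xi_2=1$ it then has three jumps per projected box: at $\xi_1=0$, at $\xi_1=1$ and at the following guard plane. At the point next to each jump on the adjacent guard line, set $\phi=\pm\varepsilon_0S$, with the sign opposite to that jump. At all other lattice points $\phi=0$.

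The second is $\Psi(x)=\prod_i\psi_i(x_i)$. Here $\psi_i(s)$ is $\frac1{10}\sin\pi s$ plus a small concave piecewise linear function with a negative jump at every interior lattice coordinate. We require $\psi_i(0)=\psi_i(1)=0$ and $|\psi_i'|\le\frac12$. Now set $\pi_j=\partial_3\Psi(T_jP_j)$, the inward derivative.

**Lemma 8** *Let $a,a'$ be states, $t\in\mathbb Z$, and $W=w_a-w_{a'}+Mt\phi$. At $P_j$ the jump of $W$ in direction $1$ is $-\lambda(k_j-k'_j)$. At every other interior lattice point $p$, the jump is nonnegative in some direction. This direction is not normal to a box face containing $p$, unless $p$ is a corner of that box.*

*Proof.* The first claim follows from steps 1 and 2, since $\phi=0$ on the line $\xi_2=\frac14$. For the second, begin with $t=0$ and choose directions as follows.

* At a corner that carries a fork, use direction $4$. At the junction of a fork, use direction $3$.
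* At any other point of a box, a post or the beam, use a direction in which the point is interior and no neighbor is a probe.
* At a terminal, use the lever through it. At any other interior point of a segment, gates excepted, use that segment.
* At an interpolated point, use direction $3$.
* Off the beam and outside the open frame, use direction $3$ unless $x_3\in\{0.1,0.9\}$. In that case use direction $4$, or direction $1$ if a neighbor in direction $4$ is on the beam.

In all these cases each $w_a$ has jump zero. At a gate, the jump along a lever is a positive multiple of the value the lever would deliver minus the gate value. A difference of two maxima, or of two minima, is at most the larger difference of their arguments. Hence $w_a-w_{a'}$ has a nonnegative jump along one of the two levers.

In the chosen directions $\phi$ has jump zero, except where a lever through a terminal passes one of the three jumps on a line $\xi_2\in\{0,1\}$. Such points lie outside the boxes. If $t$ times that jump is nonnegative, keep direction $1$.

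Otherwise use direction $2$, and let $\ell$ be the distance to the guard line. The jump of $Mt\phi$ is at least $M(\varepsilon_0S-3A)/\ell\ge M\varepsilon_0S/(2\ell)$. By Lemma 7, the jump of $w_a-w_{a'}$ has modulus at most $72S/(\rho_0^2\ell)$. The sum is nonnegative when $M\ge144/(\varepsilon_0\rho_0^2)$. ∎

## 6 Assembly of the Levels

**Rounding.** Extend $w_a$, $\phi$ and $\Psi$ by zero. Each is a sum of products of functions of one variable that are $C^{2,1}$ apart from kinks at lattice coordinates. Replace each kink $(s-p)_+$ by its convolution with an even smooth probability density supported in a small interval about zero. We call the corresponding interval about $p$ its *zone*, and mark rounded functions by a tilde.

The zones have radius $\epsilon_1$ in directions $3,\dots,d$ and radius $\epsilon_2$ in directions $1,2$, except that the planes $\xi_1=0$ have radius $\epsilon_3$. A face of the unit cube has $\lambda$ times the radius of the box face that $T_j$ maps onto it. We shall choose $\epsilon_1\gg\epsilon_2\gg\epsilon_3$ in this order. They are small enough that parallel zones are disjoint and $\tilde\psi_i\ge0$.

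The *core* is the unit cube with the zones of its faces removed, and with the set

$$\{x_3\le0.02,\ x_i\in[0.23,0.27]\text{ for }i\ne3\}$$

removed as well. Outside the core $\chi\tilde\phi=0$ and $\tilde w_a=S\,o(a)B$. There $B$ vanishes for $x_3>0.05$, and otherwise

$$B=\widetilde{(x_3)_+}\cdot\omega. \tag{8}$$

The function $\omega$ depends only on the other coordinates and is independent of $\epsilon_3$. It equals $1$ on $[0.21,0.29]^{d-1}$ and vanishes outside $[0.18,0.32]^{d-1}$. Let $B_0$ be a function of the form (8) with a fixed smooth $\omega$, multiplied by a fixed smooth cutoff between $x_3=0.1$ and $x_3=0.2$.

**The hierarchy.** The unit cube is the root cell, with sign $\iota=1$. A cell of depth less than $L$ has its boxes as children, with local coordinates $T_j$ and signs $\iota_j$. Cells of depth $L$ are leaves. The faces of the root are not rounded, and its core is the whole cube. The *territory* of a cell is its core minus the cores of its children. The territories partition the cube.

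Let $X$ be an input of $f^L$. Assign the top node of the composition tree to the root. If a cell that is not a leaf has been assigned a node, the values of that node's arguments determine the subcubes of all its clusters, and hence the digits. Assign to box $j$ the argument numbered $\beta_j$ of its cluster, and let $o_j$ be $\iota_j$ times the value of this argument.

In this way each cell $Q$ has an output $o_Q$. If it is not a leaf, it also has two states $a^\pm$ with $o(a^\pm)=o_Q$. Define its *address* by $t_{\rm root}=0$ and $t_{Q_j}=At_Q+\beta_j$. In local coordinates put

$$U_Q^\pm=S^{-1}\big(\tilde w_{a^\pm}+Mt_Q\chi\tilde\phi\big)\pm\tilde\Psi,\qquad\text{or}\qquad U_Q^\pm=o_QB_0\pm\tilde\Psi\quad\text{for a leaf},$$

and set

$$u_X^\pm=\pm\frac{d-|x|^2}{100d}+\sum_QS^{-\operatorname{depth}Q}\,U^\pm_Q. \tag{9}$$

By the *units of $Q$* we mean its local coordinates, with functions multiplied by $S^{\operatorname{depth}Q}$. On the core of box $j$, the parent's term $\tilde w+Mt\chi\tilde\phi$ equals $H\eta_j+M(At+\beta_j)\theta$. Put $\mu=S/\lambda^2\le\frac12$. By induction, on the core of $Q$ and in its units, the quadratic in (9) and the terms of all proper ancestors add up to

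$$\text{an affine function}+\tau(t_Q)\,x_3x_4+\tau'(t_Q)\,x_1x_2\pm G_Q. \tag{10}$$

Here $\tau(t)$ and $\tau'(t)$ are the sums of $M\mu^k\lfloor t/A^k\rfloor$ over even and odd $k\ge0$, respectively. In particular $\tau(t+1)-\tau(t)\ge M$.

The function $G_Q$ collects the quadratic and the ancestors' copies of $\tilde\Psi$, and does not depend on $X$. Its mixed second derivatives are bounded by a constant depending only on $d$. The sine terms of the parent, or the quadratic for the root, give $\partial_{ii}G_Q\le-c_1<0$, with $c_1$ independent of $Q$ and of the small radii.

**Lemma 9** *The radii and a constant $c_2>0$ can be chosen independently of $L$ so that the following holds. Let $X,X'$ be inputs, let $Q$ be a cell that is not a leaf, and let $t=t_Q(X)-t_Q(X')$. On the territory of $Q$ and in its units,*

$$\max_{e\in E}\partial_{ee}(u_X^--u_{X'}^+)\ge c_2(1+|t|).$$

*Proof.* Call the difference $Z$. Apart from the multilinear terms in (10), it equals

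$$S^{-1}(\tilde w_a-\tilde w_{a'}+Mt\chi\tilde\phi)-2\tilde\Psi-2G_Q+S^{-1}\sum_j\big[(o_j-o_j')B-2\tilde\Psi\big]\circ T_j,$$

where $B$ means $B_0$ if the children are leaves.

We use two observations. First, each copy of $-\tilde\Psi$ has bounded mixed derivatives, and its second derivative along an axis is nonnegative apart from the contribution of the kinks at its two faces. Second, wherever in the territory the factor $\omega$ of a term $B\circ T_j$ is not locally constant, the other factor in (8) is at most $\lambda\epsilon_3$. So the second derivatives of these terms that do not involve $x_1$ tend to zero with $\epsilon_3$, for fixed $\epsilon_1,\epsilon_2$.

*Large $|t|$.* Take $e=e_3+\operatorname{sign}(t)e_4$. The terms $x_3x_4$ contribute at least $2M|t|$ to $\partial_{ee}Z$. Since $|\tilde\phi|\le\varepsilon_0S$, the term with $\chi$ contributes at least $-M|t|/2$. Once $\epsilon_3$ is small, the remaining terms are bounded below by a constant that depends on $\epsilon_1$ but not on $\epsilon_2$ or $\epsilon_3$. Thus $\partial_{ee}Z\ge M|t|$ when $|t|$ exceeds some $T=T(\epsilon_1)$.

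*The cutoff region.* Suppose $t\ne0$, and $\chi\tilde\phi$ does not agree with $\tilde\phi$ in any neighborhood of the point. Then $\tilde w_a$, $\tilde w_{a'}$ and the children's terms vanish nearby. The remaining terms are bounded below by a constant depending only on $d$. For large $M$ the same direction gives $\partial_{ee}Z\ge M|t|$.

*All other cases.* Now $|t|\le T$, and $\chi$ may be replaced by $1$. If some coordinate $x_i$ lies in no zone, the multilinear and piecewise multilinear terms contribute nothing to $\partial_{ii}Z$. The two observations then give $\partial_{ii}Z\ge c_1$ for small $\epsilon_3$.

Otherwise the point lies in all the zones of an interior lattice point $p$. Take the direction $i$ from Lemma 8. Consider the combined jump at $p$ of the lattice functions, of $-2\Psi$, and of the children's terms at their faces. The children contribute zero unless $p$ is a probe. At a probe they contribute

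$$S^{-1}\lambda(o_j-o_j'-2\pi_j)=S^{-1}\lambda(k_j-k_j'),$$

which cancels the jump in Lemma 8. The term $-2\Psi$ has a strictly positive jump at every interior lattice point. The combined jump is therefore at least some $\kappa_0>0$ that does not depend on the states, on $t$ or on the radii.

Its contribution to $\partial_{ii}Z$ is a nonnegative density times the jump rounded in the other variables. The rounded jump differs from the jump at $p$ by at most

$$C\epsilon_1+C|t|\epsilon_2,$$

with $C$ independent of the radii. No term $|t|\epsilon_1$ occurs, because $\phi$ depends only on $x_1,x_2$.

Choose $\epsilon_1$ with $C\epsilon_1<\kappa_0/2$, which fixes $T$. Then choose $\epsilon_2$ with $CT\epsilon_2<\kappa_0/2$. The contribution is now nonnegative. As before, the other terms give $\partial_{ii}Z\ge c_1$ once $\epsilon_3$ is small. ∎

**Proof of Theorem 3.** Choose $L$ with $n_0\lambda^L\le n<n_0\lambda^{L+1}$, where $n_0$ is a large constant. Call a grid point a *leaf point* if its whole stencil lies in the core of one leaf.

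The stencil of any other interior point $x$ meets the territory of a cell $Q$ that is not a leaf. Near this territory only the terms of $Q$, its children and its parent are present, together with terms of the form (10). So in the units of $Q$, the second derivatives of $u_X^--u_{X'}^+$ and their Lipschitz constants are $O(1+|t|)$. Difference quotients approximate these derivatives within $O((1+|t|)/n_0)$. By Lemma 9, for large $n_0$ the vector $\zeta=D_h(u_X^--u_{X'}^+)(x)$ satisfies

$$\max_e\zeta_e\ge c_3\max_e|\zeta_e|, \tag{11}$$

with $c_3>0$ independent of $n,x,X,X'$. Take $\Lambda\ge\max(2,|E|/c_3)$ and define

$$F_x(\zeta)=\max_{Y}\ \min_{p\in[1/\Lambda,1]^E}\ p\cdot\big(\zeta-D_hu_Y^-(x)\big),$$

where $Y$ ranges over all inputs. This function satisfies (2) and does not depend on the actual input $X$. Choosing $Y=X$ shows that $F_x(D_hu_X^-)\ge0$. For each $Y$, give weight $1$ to a largest component of $D_h(u_Y^--u_X^+)$ and weight $1/\Lambda$ to the others. Then (11) shows that $F_x(D_hu_X^+)\le0$.

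At a leaf point, work in the units of the leaf. Its position and an address $t\in\{0,\dots,A^L-1\}$ identify one bit of $X$. Let $o(t)$ be that bit times the sign of the leaf. Put $\mathcal L=\sum_{e\in E}\partial_{ee}$, which is a positive combination of the $\partial_{ii}$. Let $\vartheta$ equal $1$ on $[-M/8,M/8]$, vanish outside $[-M/4,M/4]$, and be affine in between. Define

$$F_x(\zeta)=\sum_e\zeta_e-\mathcal LB_0(x)\sum_to(t)\,\vartheta\Big(\frac{\zeta_{e_3+e_4}-\zeta_{e_3-e_4}}4-\tau(t)\Big). \tag{12}$$

The summands have separated supports, so a backup depends on at most one bit of $X$.

On the core, $\mathcal LB_0$ and the mixed derivatives of $B_0$, $\tilde\Psi$ and $G_Q$ are bounded by constants depending only on $d$. For large $M$ the slopes of (12) therefore lie in $[\frac12,\frac32]$. Difference quotients are exact on the multilinear terms of (10). Hence, for large $M$ and $n_0$, at $\zeta=D_hu_X^\pm(x)$ only the summand $t=t_Q$ is active, and its cutoff equals $1$. This gives

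$$F_x(D_hu_X^\pm)=\pm\mathcal L(\tilde\Psi+G_Q)+O(1/n_0).$$

For large $n_0$ this is positive for $u_X^-$ and negative for $u_X^+$. Passing to global units permutes the directions and scales $\zeta$ and $F_x$ by the same factor, so (2) is preserved.

Thus $u_X^-$ is a subsolution and $u_X^+$ a supersolution, and $u_X^-\le V\le u_X^+$. The point $x_0$ lies inside the beam of the root, where

$$|u_X^\pm-f^L(X)\,x_3|\le0.02.$$

Consequently $f^L(X)\,V(x_0)\ge1/5$ for large $n$.

It remains to normalize. Addresses at depth $k$ are less than $A^k$, and $S\ge8A$. So

$$|F_x(0)|=O\big(\max|D_hu_X^\pm|\big)=O\big((A\lambda^2/S)^L\big)=O(8^{-L}n^2).$$

Replace $F_x(\zeta)$ by $10h^2F_x(\zeta/(10h^2))$. For large $n$ this is a $\Lambda$-elliptic scheme, and its value function satisfies $f^L(X)\,V(x_0)\ge2h^2$.

An approximation of $V(x_0)$ within $h^2$ therefore reveals $f^L(X)$, and each backup can be answered with at most one query to $X$. By (4) and supermultiplicativity, a deterministic algorithm needs $\lambda^{(d+1/5)L}$ backups and a randomized one needs $\Omega(\lambda^{(d+\alpha)L})$. Since $\lambda^L>n/(n_0\lambda)$, both claims follow, with the larger $\Lambda$ of the two constructions. ∎

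## 7 Discussion

Uniform ellipticity alone does not give multi-grid efficiency. In dimension four and higher, the number of backups needed is near-linear for one controller and exceeds $N$ by a power of $1/h$ for two. A mesh-independent convergence theorem for games must therefore use something more, such as a restriction on the anisotropy or regularity in the state.

The hard schemes have a very large ellipticity ratio and vary on all scales down to a constant multiple of $h$. Their number of actions grows with $n$. A game with boundedly many explicitly listed actions can be read in $O(N)$ steps, and the theorem does not bound the arithmetic needed afterwards. The construction uses two separate coordinate planes, so it leaves lower dimensions open. For deterministic algorithms, the true exponent of $1/h$ lies between $1/5$ and $2$.

## References

[1] S. Pareigis. *Multi-Grid Methods for Reinforcement Learning in Controlled Diffusion Processes*, NIPS 9, 1996.

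[2] R. Hoppe. *Multi-Grid Methods for Hamilton-Jacobi-Bellman Equations*, Numer. Math. 49, 1986.

[3] M. Akian, S. Detournay. *Multigrid Methods for Two-Player Zero-Sum Stochastic Games*, Numer. Linear Algebra Appl. 19, 2012.

[4] D. Han, J. Wan. *Multigrid Methods for Second Order Hamilton-Jacobi-Bellman and Hamilton-Jacobi-Bellman-Isaacs Equations*, SIAM J. Sci. Comput. 35, 2013.

[5] M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu. *Almost-Linear-Time Algorithms for Markov Chains and New Spectral Primitives for Directed Graphs*, STOC, 2017.

[6] E. Kawecki, I. Smears. *Unified Analysis of Discontinuous Galerkin and $C^0$-Interior Penalty Finite Element Methods for Hamilton-Jacobi-Bellman and Isaacs Equations*, ESAIM: M2AN 55, 2021.

[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. *Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity*, NeurIPS, 2022.

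[8] C.-S. Chow, J. Tsitsiklis. *The Complexity of Dynamic Programming*, J. Complexity 5, 1989.

[9] X. Chen, Y. Li, M. Yannakakis. *Computing a Fixed Point of Contraction Maps in Polynomial Queries*, STOC, 2024.

[10] A. Abbott, M. Mhalla, P. Pocreau. *Classical and Quantum Query Complexity of Boolean Functions under Indefinite Causal Order*, preprint, 2025.

[11] N. Nadirashvili, S. Vlăduţ. *Nonclassical Solutions of Fully Nonlinear Elliptic Equations*, Geom. Funct. Anal. 17, 2007.

[12] M. Göös, T. Pitassi, T. Watson. *Deterministic Communication vs. Partition Number*, SIAM J. Comput. 47, 2018.

[13] A. Ambainis, M. Kokainis, R. Kothari. *Nearly Optimal Separations between Communication (or Query) Complexity and Partitions*, CCC, 2016.

[14] A. Tal. *Properties and Applications of Boolean Function Composition*, ITCS, 2013.

[15] P. Høyer, T. Lee, R. Špalek. *Negative Weights Make Adversaries Stronger*, STOC, 2007.

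[16] B. Reichardt. *Reflections for Quantum Query Algorithms*, SODA, 2011.
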